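\documentclass{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{hyperref}

\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\Z{\mathbb{Z}}
\def\R{\mathbb{R}}
\def\Unif{\operatorname{Unif}}
\def\Area{\operatorname{Area}}
\def\bl{\mathrm{bl}}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{On the longest increasing subsequence in Sylow subgroups of the symmetric group}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The butterfly permutations of length $N=p^n$ form a $p$-Sylow subgroup of $S_N$. Peca-Medlin and Zhong bounded the expected longest increasing subsequence (LIS) of a uniform element of this subgroup, and asked what happens for the others. We show that every $p$-Sylow subgroup has expected LIS at most $C(\rho p)^n$, for absolute constants $C$ and $\rho<1$. For fixed $p$, the maximum over all such subgroups is $\Lambda_p^{n+o(n)}$, and we prove that $\Lambda_p/p\to\lambda$ as $p\to\infty$. Here $\lambda\in(0.802,0.867)$ is the infimum over $1<r<2$ of the $L^r\to L^{r/(r-1)}$ norm of convolution with the indicator of a unit interval. For subgroups that keep the block structure of butterfly permutations, the corresponding limit is $3/4$. This confirms a conjecture of Peca-Medlin and Zhong to leading order in the growth rate as $p\to\infty$. It also shows that, for large $p$, other Sylow subgroups exceed the butterfly group by a power of $N$. In the other direction, for each fixed $p$ we give a Sylow subgroup with LIS $(2+o(1))\sqrt N$. The same asymptotics hold for partial pivoting on diagonal butterfly matrices with independent uniform angles.
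\end{abstract}

\tableofcontents

\section{Introduction}

Gaussian elimination with partial pivoting (GEPP) factors an invertible matrix as $PA=LU$, and the factor $P$ records a permutation $\sigma(A)$. Peca-Medlin and Zhong \cite{PZ} showed that if $A$ is a nonsimple scalar butterfly matrix of order $2^n$ with independent uniform angles, then $\sigma(A)$ is uniform on a $2$-Sylow subgroup of $S_{2^n}$ (see also \cite{GPZ}). For each prime $p$ they introduced an analogous $p$-Sylow subgroup $B_n^{(p)}$ of $S_N$, where $N=p^n$. Writing $L(\sigma)$ for the length of the longest increasing subsequence (LIS) of $\sigma$, they proved
\begin{equation}\label{eq:PZ}
N^{\alpha_p}\le \E L(\sigma)\le N^{\beta_p},\qquad \sigma\sim\Unif(B_n^{(p)}),
\end{equation}
with $\frac12<\alpha_p<\beta_p<1$. Both $p^{\alpha_p}$ and $p^{\beta_p}$ are $(\frac34+o(1))p$ as $p\to\infty$.

All $p$-Sylow subgroups are conjugate, so the results of \cite{PZ} on cycles apply to each of them. The LIS is sensitive to conjugation, and \eqref{eq:PZ} describes one subgroup out of $N^{N(1-o(1))}$. The problem of comparing it with the others is raised in \cite[\S3.2.1 and \S3.2.3]{PZ}. There it is conjectured that $B_n^{(p)}$ has the largest expected LIS among subgroups with the same kind of block structure, and the remaining conjugates are left open. We are interested in this extremal problem over all Sylow subgroups. The proof of \eqref{eq:PZ} uses a distributional recursion for the LIS, which is no longer available once the blocks are interleaved.

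We recall some related models. A uniform permutation has LIS $(2+o(1))\sqrt N$ \cite{LS,VK}, with Tracy--Widom fluctuations \cite{BDJ}. Particular actions of two-level wreath products were analyzed by Borodin \cite{Bor} and by Chatterjee and Diaconis \cite{CD}. Power-law bounds with exponents strictly between $\frac12$ and $1$ hold for samples from Brownian separable permutons \cite{BDG}. In each of these works the order on the underlying set is prescribed. Here that order is the variable to be optimized.

\subsection{Overview of results}

In Section~\ref{sec:groups}, we describe Sylow subgroups through orderings of the leaves of a tree. Let
\[
M(p,n)=\max_{G}\ \E_{\sigma\sim\Unif(G)}L(\sigma),\qquad \Lambda_p=\lim_{n\to\infty}M(p,n)^{1/n},
\]
where $G$ ranges over the $p$-Sylow subgroups of $S_{p^n}$. We define $\Lambda_p^{\bl}$ in the same way using only the block-preserving subgroups, for which every subtree occupies an interval.

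In Section~\ref{sec:block}, we show that $\Lambda_p^{\bl}/p\to\frac34$ as $p\to\infty$ (Theorem~\ref{thm:block}). Thus the growth rate of $B_n^{(p)}$ is optimal to leading order in the class considered by the conjecture. We do not prove the exact conjecture for fixed $p$.

Section~\ref{sec:all} contains the main results. For $1<r<2$, put
\begin{equation}\label{eq:lambda}
C_r=\sup_{\substack{f_1,f_2\ge0\\ \|f_1\|_r=\|f_2\|_r=1}}\ \iint_{|x-y|\le1/2}f_1(x)f_2(y)\,dx\,dy,
\qquad\text{and let}\qquad \lambda=\inf_{1<r<2}C_r .
\end{equation}
We prove
\[
\lim_{p\to\infty}\frac{\Lambda_p}{p}=\lambda,\qquad\text{where}\qquad 0.8026<\sqrt{1-\frac{\pi e}{24}}\le\lambda\le\frac{\sqrt3}2
\]
(Theorem~\ref{thm:main} and Lemma~\ref{lem:lambda}). Since $\lambda>\frac34$, the butterfly group falls short of the maximum by a power of $N$ for all large $p$. The upper bound holds for every iterated wreath product of transitive groups of large degree, under every ordering. It also gives $M(p,n)\le CN^{1-c/\log p}$ for all $p$ and $n$, with absolute constants $C,c>0$ (Theorem~\ref{thm:upper}). So a power saving as in \eqref{eq:PZ} holds for every Sylow subgroup, including when $p=2$.

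The lower bound in \eqref{eq:PZ} does not extend in this way. In Section~\ref{sec:rev}, we show for each fixed $p$ that conjugation by digit reversal brings the LIS down to $(2+o(1))\sqrt N$ (Theorem~\ref{thm:rev}). It follows that every exponent in $[\frac12,\log_p\Lambda_p]$ occurs (Corollary~\ref{cor:range}). The same theorem applies to GEPP on simple and nonsimple diagonal butterfly matrices with uniform angles, where the value $2\sqrt N$ was observed numerically in \cite[\S3.2.2]{PZ} (Corollary~\ref{cor:diag}).

\subsection{Notation and preliminaries}

Throughout, $p$ is prime, $N=p^n$ unless stated otherwise, $[m]=\{1,\dots,m\}$, and $\Z_p=\Z/p\Z$. We write $\|\cdot\|_r$ for the norm of a vector or of a function on $\R$, and $\|Z\|_{L^s}=(\E|Z|^s)^{1/s}$ for a random variable. Entropy and differential entropy, in natural units, are denoted by $H$ and $h$.

If $G$ acts on $\Omega$ and $\Gamma$ acts on $[m]$, the wreath product $G\wr\Gamma$ consists of the maps $g(v,x)=(\gamma v,g_vx)$ on $[m]\times\Omega$, where $\gamma\in\Gamma$ and $g_v\in G$. We call $\{v\}\times\Omega$ a \emph{block}. When $g$ is uniform, $\gamma,g_1,\dots,g_m$ are independent and uniform.

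We use the following published results.
\begin{itemize}
\item The sharp Young inequality \cite{Bec,BL}: for nonnegative functions on $\R$,
\begin{equation}\label{eq:young}
\iint f_1(x)f_2(y)f_3(x-y)\,dx\,dy\le\frac{\sqrt3}{2}\,\|f_1\|_{3/2}\|f_2\|_{3/2}\|f_3\|_{3/2}.
\end{equation}
\item The von Bahr--Esseen inequality \cite{vBE}: $\E|\sum Z_i|^s\le2\sum\E|Z_i|^s$ for independent centered $Z_i$ and $1\le s\le2$.
\item The longest increasing chain of a homogeneous Poisson process in a rectangle, with $\nu$ points on average, is $(2+o(1))\sqrt\nu$ in probability as $\nu\to\infty$ \cite{LS,VK}.
\item Talagrand's inequality \cite[\S7.1]{Tal}: if points of a finite planar set are kept independently, and the longest increasing chain $L$ among them has median $\mu$, then $\P(|L-\mu|\ge t)\le4\exp(-t^2/(4(\mu+t)))$.
\end{itemize}

\section{Butterfly permutations and their conjugates}\label{sec:groups}

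\subsection{Sylow subgroups as ordered trees}

Regard $\Z_p^n$ as the leaves of the $p$-ary tree of depth $n$. Let $W_n$ be the group of maps
\begin{equation}\label{eq:W}
g(v)_t=v_t+\xi(v_1,\dots,v_{t-1}),\qquad 1\le t\le n,
\end{equation}
where $\xi$ assigns an element of $\Z_p$ to each word of length less than $n$. This is the $n$-fold wreath product of the cyclic group of order $p$. It is transitive, and it is a $p$-Sylow subgroup of the symmetric group on the leaves \cite{Kal}. A total order on the leaves identifies them with $[N]$. By conjugacy, every $p$-Sylow subgroup of $S_N$ arises from $W_n$ and some order.

The lexicographic order gives $B_n^{(p)}$. We call an order \emph{block-preserving} if the leaves with any given prefix form an interval. This includes the groups obtained in \cite{PZ} by replacing $(1\ 2\ \cdots\ p)$ with another $p$-cycle. Identifying $v$ with the integer $\sum_tv_tp^{t-1}$ gives the \emph{digit-reversed} group $\widetilde B_n^{(p)}$, whose subtrees are the residue classes modulo powers of $p$.

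\begin{proposition}\label{prop:limit}
The limits $\Lambda_p$ and $\Lambda_p^{\bl}$ exist, and $\Lambda_p\ge\Lambda_p^{\bl}\ge\frac34p$.
\end{proposition}

\begin{proof}
Given orders on $\Z_p^n$ and $\Z_p^{n'}$, order $\Z_p^{n+n'}$ by the first $n$ digits and break ties with the last $n'$. Choose a LIS for the action on the first $n$ digits, and then a LIS below each of its points. The actions below these points are uniform and independent of the first choice. Hence $M(p,n+n')\ge M(p,n)M(p,n')$, and the same holds in the block-preserving class. Fekete's lemma gives both limits. Each is at least $\frac1p\sum_{j=1}^p\max(j,p-j)\ge\frac34p$, the expected LIS of a uniform rotation.
\end{proof}

\subsection{Diagonal butterfly permutations}

A random diagonal butterfly matrix of order $N=2^n$ is defined from the $1\times1$ matrix $1$ by the recursion
\[
B=\begin{bmatrix}CA_1&SA_2\\-SA_1&CA_2\end{bmatrix},\qquad C=\operatorname{diag}(\cos\phi_j),\quad S=\operatorname{diag}(\sin\phi_j).
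\]
The angles $\phi_j$ are independent and uniform, and are independent of the two order $N/2$ matrices $A_1,A_2$. These two matrices are equal in the simple ensemble and independent in the nonsimple ensemble. Number rows and steps from $0$, and let $\tau=\sigma(B)^{-1}$, so that $\tau(x)$ is the original index of the pivot row at step $x$.

Call a permutation of $\{0,\dots,p^n-1\}$ \emph{balanced} if it maps each interval of integers $[kp^t,(k+1)p^t)$ in its domain onto a complete set of residues modulo $p^t$. The identity is an example.

\begin{proposition}\label{prop:diag}
In both ensembles, $\tau$ is almost surely balanced, and $g\tau$ has the same law as $\tau$ for each fixed $g\in\widetilde B_n^{(2)}$.
\end{proposition}

\begin{proof}
We may assume that no sine or cosine vanishes. We show by induction that the pivot order of $DB$ is balanced for every invertible diagonal $D$, however ties are broken. In the first $N/2$ columns, rows $j$ and $j+N/2$ are multiples of row $j$ of $A_1$. Once one is used as a pivot, the other vanishes in these columns. So the first $N/2$ steps use one row from each pair, in a GEPP order for $D_1A_1$, where $D_1$ lists the larger multiplier (in magnitude) of each pair. The net effect on each unused row is to subtract a multiple of its partner, which leaves a nonzero multiple of row $j$ of $A_2$. The last $N/2$ steps therefore follow a GEPP order for some $D_2A_2$. This completes the induction.

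Take $D=I$ and fix the earlier pivots. By the same description, each nonzero candidate has magnitude equal to a function of $(A_1,A_2)$ times $|\cos\phi_j|^{\pm1}$ or $|\sin\phi_j|^{\pm1}$. Different rows have different trigonometric factors, so ties have probability zero.

It now suffices to show that permuting the rows of $B$ by $g$ preserves its law up to deterministic row signs. The map $g$ applies a common element of $\widetilde B_{n-1}^{(2)}$ to the two halves, and then exchanges some pairs $j,j+N/2$. The first operation permutes the angles and, by induction, preserves the joint law of $A_1,A_2$ up to common row signs. An exchange replaces $\phi_j$ with $\phi_j+\pi/2$ and changes the sign of one row.
\end{proof}

\section{Longest increasing subsequence}

For the inductions below, we allow different orders on the domain and range of a permutation $g$. A set is \emph{increasing} if $g$ preserves order on it. For nonnegative weights $a$ on the domain and $b$ on the range, let
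\[
L_g(a,b)=\max_{S\text{ increasing}}\ \sum_{x\in S}a(x)\,b(gx).
\]

We first reduce $L_g$ to a path problem on a coarse grid, in the spirit of \cite{DZ}. Let $g\sim\Unif(G\wr\Gamma)$, with $\Gamma$ transitive on $[m]$. Cut each of the two orders into $K$ intervals, some of which may be empty. A \emph{staircase} is a path of $2K-1$ cells in $[K]^2$ from $(1,1)$ to $(K,K)$ that increases one coordinate at each step. For nonnegative arrays $A,B$ indexed by $[m]\times[K]$, define
\begin{equation}\label{eq:T}
T=\max_{\text{staircases }\Sigma}\ \sum_{(q,q')\in\Sigma}\ \sum_{v=1}^mA_{v,q}B_{\gamma v,q'}.
\end{equation}
Let $X_{vqq'}$ be the largest weight of an increasing set that lies in block $v$ and interval $q$ and is mapped into interval $q'$.

\begin{lemma}\label{lem:coarse}
Let $1<s\le2$, and suppose $\E[X_{vqq'}^s\mid\gamma]\le(\kappa A_{v,q}B_{\gamma v,q'})^s$ for all $v,q,q'$. Then
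\[
\|L_g(a,b)\|_{L^s}\le\kappa\|T\|_{L^s}+4\kappa\,m^{-1/s}\sum_{q,q'}\|A_{\cdot,q}\|_s\|B_{\cdot,q'}\|_s .
\]
\end{lemma}

\begin{proof}
The cells visited by an increasing set lie on a staircase. Hence
\[
L_g(a,b)\le\kappa T+\sum_{q,q'}\Big|\sum_v\big(X_{vqq'}-\E[X_{vqq'}\mid\gamma]\big)\Big|.
\]
Given $\gamma$, each inner sum has independent terms. By the von Bahr--Esseen inequality, its conditional absolute moment of order $s$ is at most $(4\kappa)^s\sum_vA_{v,q}^sB_{\gamma v,q'}^s$. Now average over $\gamma$, using that each $\gamma v$ is uniform.
\end{proof}

The next lemma bounds the number of pairs on a random staircase. It is a fractional and approximate form of the fact that $m$ strict chains in a grid cover no more cells than its $m$ longest diagonals (cf.\ \cite{GK}). Let $\Area(k,l)$ be the area of
\[
\{(x,y):|x|\le k/2,\ |y|\le l/2,\ |x-y|\le1/2\}.
\]

\begin{lemma}\label{lem:match}
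Cut $[k]$ and $[l]$ into intervals with at most $w\in\Z_{>0}$ elements. Let $\mathcal M\subset[k]\times[l]$ be a random partial matching whose cells always lie on some staircase, and which contains each given pair with probability at most $1/m$. Then
\[
\E|\mathcal M|\le m\Area(k/m,l/m)+2w+1 .
\]
\end{lemma}

\begin{proof}
Let $\ell(d)=\min(k,l,k+d,l-d)_+$. For $d\in\Z$, this counts the pairs $(i,j)$ with $j-i=d$. Suppose $(i,j)\in\mathcal M$. Every $(i',j')\in\mathcal M$ has $i'<i+w$ or $j'>j-w$, so $|\mathcal M|\le l-(j-i)+2w$. The symmetric bound and $|\mathcal M|\le\min(k,l)$ then give $|\mathcal M|-2w\le\ell(j-i)$. Consequently, for every $t\ge0$,
\[
|\mathcal M|-2w-t\le\sum_{(i,j)\in\mathcal M}\Big(1-\frac t{\ell(j-i)}\Big)_+ .
\]
The right side has expectation at most $\frac1m\sum_{d\in\Z}(\ell(d)-t)_+$. Take $t$ to be the $m$th largest value of $\ell$ on $\Z$, counted with multiplicity. Then $m(\E|\mathcal M|-2w)$ is at most the sum of the $m$ largest values.

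The function $\ell$ is $1$-Lipschitz, unimodal, and symmetric about $(l-k)/2$. So this sum is at most $m$ plus the integral of $\ell$ over the central interval of length $m$. That integral equals $m^2\Area(k/m,l/m)$.
\end{proof}

\subsection{Block-preserving conjugates}\label{sec:block}

\begin{theorem}\label{thm:block}
As $p\to\infty$, $\Lambda_p^{\bl}/p\to\frac34$.
\end{theorem}

\begin{proof}
Fix $K$ and $s\in(1,2]$. Let $\kappa_n$ be the maximum of $\|L_g(1,1)\|_{L^s}$ over pairs of block-preserving orders, for $g\sim\Unif(W_n)$. Given such a pair for $W_{n+1}$, cut each order into $K$ intervals made of at most $\lceil p/K\rceil$ whole blocks. Let $A_{v,q}$ and $B_{v,q}$ indicate that block $v$ lies in interval $q$ of the respective order. Lemma~\ref{lem:coarse} applies with $\kappa=\kappa_n$.

We have $T\le p$. Since $\Area(1,1)=\frac34$, Lemma~\ref{lem:match} gives $\E T\le\frac34p+2p/K+3$. Thus
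\[
\frac{\kappa_{n+1}}{p\,\kappa_n}\le\Big(\frac34+\frac2K+\frac3p\Big)^{1/s}+4K^2p^{1/s-1}.
\]
The right side therefore bounds $\Lambda_p^{\bl}/p$. Let $p\to\infty$, and then $K\to\infty$ and $s\downarrow1$. Proposition~\ref{prop:limit} gives the matching lower bound.
\end{proof}

\subsection{Arbitrary conjugates}\label{sec:all}

We now remove the restriction on the order. In this section $\theta=1/r\in(\frac12,1)$.

\subsubsection{The constant \texorpdfstring{$\lambda$}{lambda}}

Both here and in Lemma~\ref{lem:words}, we use the standard duality between norm inequalities and entropy inequalities (see \cite{CC}).

\begin{lemma}\label{lem:lambda}
We have $\sqrt{1-\pi e/24}\le\lambda\le\sqrt3/2$.
\end{lemma}

\begin{proof}
The upper bound is \eqref{eq:young} with $f_3$ the indicator of $[-\frac12,\frac12]$.

For the lower bound, let $U$ be uniform on $[-\frac12,\frac12]$, and let $Z$ be an independent centered Gaussian of variance $\frac1{2\pi e}-\frac1{48}$. Put $X=Z+U/2$ and $Y=Z-U/2$. Their joint density $f$ is supported on the strip $|x-y|\le\frac12$, and
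\[
h(X,Y)=h(Z)+h(U)=\tfrac12\log(1-\pi e/24).
\]
Each marginal has variance $\frac1{2\pi e}$, so $h(X),h(Y)\le0$. In \eqref{eq:lambda}, take $f_1,f_2$ to be the $\theta$th powers of the marginal densities. By Jensen's inequality,
\[
\log C_r\ge\E\log\frac{f_1(X)f_2(Y)}{f(X,Y)}=h(X,Y)-\theta h(X)-\theta h(Y)\ge h(X,Y).\qedhere
\]
\end{proof}

\subsubsection{Upper bound}

An interval may now meet many blocks, in sets of very different sizes. We measure these sets with the $r$-norm. A \emph{piece} is the intersection of a block and an interval. Its \emph{mass} is the sum over it of $a^r$ in the domain, or of $b^r$ in the range. In \eqref{eq:T}, we take $A_{v,q}$ and $B_{v,q}$ to be the $\theta$th powers of these masses.

\begin{lemma}\label{lem:stair}
Fix $r\in(1,2)$ and $\varepsilon>0$. There is $K_*$ such that the following holds for all sufficiently large $m$, with both thresholds depending only on $r$ and $\varepsilon$. Suppose $\|a\|_r,\|b\|_r\le1$ and all values of $a^r$ and $b^r$ are at most $1/K_*$. Then the two orders can be cut into $K\le K_*$ intervals so that
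\[
\E T\le(C_r+\varepsilon)\,m^{1-2\theta}.
\]
\end{lemma}

\begin{proof}
Let $K_*=D^J$, for integers $D,J$ chosen at the end, and discard points of weight zero. At scale $t\in\{0,\dots,J\}$, put $K=D^t$ and group the points $x$ of the domain by the value of $\lfloor K\sum_{x'<x}a(x')^r\rfloor$. Treat the range in the same way. These partitions are nested, and each interval has mass at most $2/K$. We say that pieces $(v,q)$ and $(v',q')$ are \emph{paired} if $\gamma v=v'$. This has probability $1/m$.

\medskip\noindent\emph{Step 1: only masses of order $1/m$ matter.}
Work at any one scale. A piece has type $i\in\Z$ if its mass lies in $(2^{i-1}/m,2^i/m]$. On each side there are at most $2^{1-i}m$ such pieces, and at most $2^{2-i}m/K$ in one interval. So the expected total number of pairs of type $(i,j)$ is at most $4m2^{-i-j}$. Within one cell a piece is paired at most once, so every staircase carries at most $8m2^{-\max(i,j)}$ pairs of this type. Their contribution to $\E T$ is therefore at most
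\[
8m^{1-2\theta}\,2^{\theta(i+j)-\max(i,\,j,\,i+j)}\le8m^{1-2\theta}\,2^{-c(|i|+|j|)},\qquad c=\min(1-\theta,\theta-\tfrac12)>0 .
\]
The last inequality is checked separately for each choice of signs of $i$ and $j$.

Call a piece \emph{regular} if its mass lies in $[\frac1{Rm},\frac Rm]$. The bound above is summable, so we can choose $R=R(r,\varepsilon)\ge1$ such that pairs involving an irregular piece contribute at most $\frac\varepsilon2m^{1-2\theta}$. Each side has at most $Rm$ regular pieces, with at most $2Rm/K$ in one interval.

\medskip\noindent\emph{Step 2: choice of scale.}
Let $\Psi_t$ be the sum of $\mu\min(m\mu,R+1)$ over the masses $\mu$ of all pieces at scale $t$, on both sides. Then $0\le\Psi_t\le2(R+1)$, and $\Psi_t$ is nonincreasing. Fix $t\ge1$ with $\Psi_{t-1}-\Psi_t\le2(R+1)/J$, and let $K=D^t$. We call the intervals at scale $t-1$ \emph{coarse}.

A regular piece is \emph{crowded} if another regular piece of the same block lies in the same coarse interval. On a crowded piece, the factor $\min(m\mu,R+1)$ drops by at least $1/R$ between the two scales. So the crowded pieces have total mass at most $2R(R+1)/J$, and there are at most $2R^2(R+1)m/J$ of them.

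\medskip\noindent\emph{Step 3: reduction to a matching.}
Consider the pairs of regular pieces on a staircase that maximizes their total weight. Delete all pairs involving a crowded piece. By Step 2, this removes at most $2R^3(R+1)m/J$ pairs in expectation.

A piece in column $q$ now has at most one partner in each coarse interval of the range that the staircase meets in this column. Summed over all columns, the staircase crosses fewer than $K/D$ boundaries between such intervals. Hence, after deleting at most $(K/D)(2Rm/K)=2Rm/D$ further pairs, each domain piece has at most one partner. Do the same for the range. What remains is a partial matching $\mathcal M$.

\medskip\noindent\emph{Step 4: rearrangement.}
Let $k(u)$ and $l(u)$ count the regular pieces with $A_{v,q}>u$ and with $B_{v,q}>u$, respectively. Let $f_1,f_2$ be the symmetric decreasing functions whose superlevel sets have lengths $k(u)/m$ and $l(u)/m$. Then $\|f_1\|_r,\|f_2\|_r\le m^{-\theta}$, and so
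\[
\int_0^\infty\!\!\int_0^\infty m\Area\Big(\frac{k(u)}m,\frac{l(u')}m\Big)\,du\,du'
=m\iint_{|x-y|\le1/2}f_1(x)f_2(y)\,dx\,dy\le C_rm^{1-2\theta}.
\]
List the pieces in order of their intervals. Apply Lemma~\ref{lem:match}, with $w=\lceil2Rm/D\rceil$, to the part of $\mathcal M$ where $A>u$ and $B>u'$. Integrating its size over $0<u,u'<(R/m)^\theta$ gives the weight of $\mathcal M$. Each deleted pair has weight at most $(R/m)^{2\theta}$. Altogether,
\[
\frac{\E T}{m^{1-2\theta}}\le C_r+\frac\varepsilon2+R^{2\theta}\Big(\frac{2R^3(R+1)}J+\frac{8R}D+\frac3m\Big).
\]
Since $R$ does not depend on $D$ or $J$, we can take $D$, $J$ and $m$ large enough to finish the proof.
\end{proof}

For a permutation group $G$, let $\kappa(G)=\kappa_{r,s}(G)$ be the least constant such that
\[
\|L_g(a,b)\|_{L^s}\le\kappa(G)\,\|a\|_r\|b\|_r,\qquad g\sim\Unif(G),
\]
for all weights and all pairs of orders. Since $L_g(a,b)\le\|a\|_2\|b\|_2$, we always have $\kappa(G)\le1$. The next inequality takes the place of the distributional recursion in \cite{PZ}.

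\begin{proposition}\label{prop:step}
For $r\in(1,2)$ and $\varepsilon>0$, there are $s\in(1,r)$ and $m_0$ such that
\[
\kappa(G\wr\Gamma)\le(C_r+\varepsilon)\,m^{1-2\theta}\,\kappa(G)
\]
for every permutation group $G$ and every transitive group $\Gamma$ of degree $m\ge m_0$.
\end{proposition}

\begin{proof}
Normalize $\|a\|_r=\|b\|_r=1$, and take $K_*$ from Lemma~\ref{lem:stair} with $\varepsilon/2$ in place of $\varepsilon$.

At most $K_*$ points $x$ have $a(x)^r>1/K_*$. Suppose such a point lies in block $v$. Given $\gamma$, the $L^s$ norm of $a(x)b(gx)$ is at most $\kappa(G)$ times the $r$-norm of $b$ on block $\gamma v$. As $s<r$ and $\gamma v$ is uniform, its unconditional norm is at most $\kappa(G)m^{-\theta}$. The same argument applies to heavy points of the range. We may thus set all these weights to zero at a total cost of $2K_*\kappa(G)m^{-\theta}$.

Use the intervals supplied by Lemma~\ref{lem:stair}. We have $\sum_vA_{v,q}\le m^{1-\theta}$ and $\|B_{\gamma v,q'}\|_{L^r}\le m^{-\theta}$. Summing over all cells gives $\|T\|_{L^r}\le K_*^2m^{1-2\theta}$. Define $\eta$ by $1/s=1-\eta+\eta/r$. H\"older's inequality then yields
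\[
\|T\|_{L^s}\le(C_r+\varepsilon/2)^{1-\eta}K_*^{2\eta}\,m^{1-2\theta}.
\]
Lemma~\ref{lem:coarse} applies with $\kappa=\kappa(G)$, and $\|A_{\cdot,q}\|_s,\|B_{\cdot,q'}\|_s\le m^{1/s-\theta}$. Therefore
\[
\frac{\kappa(G\wr\Gamma)}{m^{1-2\theta}\kappa(G)}\le(C_r+\varepsilon/2)^{1-\eta}K_*^{2\eta}+4K_*^2m^{1/s-1}+2K_*m^{\theta-1}.
\]
First choose $s$ close to $1$, which makes $\eta$ small, and then choose $m_0$ large.
\end{proof}

\begin{theorem}\label{thm:upper}
\begin{enumerate}
\item[(a)] For each $\varepsilon>0$ there is $m_0$ with the following property. Let $G\le S_N$ be any conjugate of an $n$-fold wreath product of transitive groups, each of degree at least $m_0$, where $N$ is the product of the degrees. Then $\E L(\sigma)\le(\lambda+\varepsilon)^nN$ for $\sigma\sim\Unif(G)$.
\item[(b)] There are absolute constants $C$ and $\rho<1$ such that $M(p,n)\le C(\rho p)^n$ for all primes $p$ and all $n$.
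\end{enumerate}
\end{theorem}

\begin{proof}
Choose $r$ with $C_r\le\lambda+\varepsilon/2$, and iterate Proposition~\ref{prop:step} with $\varepsilon/2$. This gives $\kappa(G)\le(\lambda+\varepsilon)^nN^{1-2\theta}$. Taking $a=b=1$ proves (a).

For (b), use Lemma~\ref{lem:lambda} to choose $\varepsilon$ with $\lambda+\varepsilon=\frac78$, and assume $m_0\ge2$. Let $k$ be least with $p^k\ge m_0$, and write $n=kq+t$ with $0\le t<k$. Then $W_n$ is obtained from $W_t$ by $q$ wreath products with the transitive group $W_k$. Starting the iteration from $\kappa(W_t)\le1$, we get
\[
M(p,n)\le(\tfrac78)^q(N/p^t)^{1-2\theta}N^{2\theta}\le m_0(\tfrac78)^qN .
\]
Finally, $q\ge n/\lceil\log_2m_0\rceil-1$.
\end{proof}

\subsubsection{Lower bound}

Let $p$ be odd. Call two words $\alpha,\beta\in\Z^n$ \emph{close} if $|\alpha_t-\beta_t|<p/2$ for every $t$. The cube $\{0,\dots,p-1\}^n$ has $((3p^2+1)/4)^n$ close ordered pairs, and dividing by $N$ gives the lower bound in \eqref{eq:PZ}. We will replace the cube with a set of at most $N$ words that has many more close pairs, and then use these words to label the leaves. This is analogous to the shaping of signal sets in coding theory \cite{For}, and the labeling is a random tree code.

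\begin{lemma}\label{lem:words}
There are $\ell\ge1$ and $V\subset\Z^\ell$ such that $|V|\le p^\ell$ and $V$ has at least $(\lambda p(p-1))^\ell$ close ordered pairs.
\end{lemma}

\begin{proof}
Put $w_0=\log(\lambda p(p-1))<2\log p$. To each finitely supported random pair of integers with $|X-Y|<p/2$, associate the point
\[
(u,w)=\big(\tfrac12H(X)+\tfrac12H(Y),\ H(X,Y)\big).
\]
We claim that the convex hull $\mathcal C$ of these points meets the open quadrant $\{u<\log p,\ w>w_0\}$.

Suppose not, and separate the two sets by a line. Since $(0,0)\in\mathcal C$, this gives $\theta\in[0,1)$ with
\begin{equation}\label{eq:sep}
w-2\theta u\le w_0-2\theta\log p\qquad\text{on }\mathcal C .
\end{equation}
Take $X$ uniform on $[k]$, and $Y-X$ independent and uniform on its $p$ allowed values. Then $w=\log k+\log p$ and $u=\log k+o(1)$. Letting $k\to\infty$ in \eqref{eq:sep} shows $\theta>\frac12$. Thus $r=1/\theta\in(1,2)$.

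Let $f_1,f_2$ be compactly supported functions as in \eqref{eq:lambda}, with integral $I>0$ over the strip. Let $F_1(i),F_2(i)$ be their integrals over $[\frac i{p-1},\frac{i+1}{p-1})$. Then
\[
Z:=\sum_{|i-j|<p/2}F_1(i)F_2(j)\ge I,\qquad \|F_1\|_r^r,\ \|F_2\|_r^r\le(p-1)^{1-r},
\]
the latter by H\"older's inequality. Give $(X,Y)$ the law $F_1(i)F_2(j)/Z$ on $|i-j|<p/2$. Gibbs' inequality gives $\theta H(X)\le-\E\log F_1(X)+(\theta-1)\log(p-1)$, and likewise for $Y$. Hence
\[
w-2\theta u\ge\log I+(2-2\theta)\log(p-1).
\]
Let $I$ approach $C_r\ge\lambda$. Then \eqref{eq:sep} gives $(1-2\theta)\log(p-1)\le(1-2\theta)\log p$, which is false. This proves the claim.

Choose a point of $\mathcal C$ in the quadrant that is a convex combination with rational coefficients. Form random vectors $(X,Y)\in\Z^k\times\Z^k$ with independent coordinate pairs in these proportions, using each law and its transpose equally often. Then $H(X)=H(Y)<k\log p$ and $H(X,Y)>kw_0$. Concatenate many independent copies, and let $V$ be the union of the typical sets of the two marginals. Jointly typical pairs are close, so the asymptotic equipartition property \cite{CT} gives both required bounds.
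\end{proof}

\begin{theorem}\label{thm:main}
For every odd prime $p$, we have $\Lambda_p\ge\lambda(p-1)$. Moreover,
\[
\lim_{p\to\infty}\frac{\Lambda_p}p=\lambda .
\]
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:upper}(a), it suffices to prove the first statement. Let $n$ be a multiple of $\ell$, and let $\mathcal V=V^{n/\ell}\subset\Z^n$. Then $|\mathcal V|\le N$, and $\mathcal V$ has at least $(\lambda p(p-1))^n$ close pairs. Assign independent uniform values $\zeta(\cdot)\in\Z_p$ to the prefixes of its words. Define $\Phi:\mathcal V\to\Z_p^n$ by
\[
\Phi(\alpha)_t=\alpha_t+\zeta(\alpha_1,\dots,\alpha_{t-1})\bmod p .
\]

\emph{The map $\Phi$ has few collisions.} If $\alpha$ and $\alpha'$ first differ at position $t$, then $\P(\Phi(\alpha)=\Phi(\alpha'))\le p^{t-n}$. For each $\alpha$, there are at most $p^{n-t+\ell}$ such words $\alpha'$. So the size $d(\alpha)$ of the fiber containing $\alpha$ satisfies $\E d(\alpha)\le\Delta:=1+np^\ell$.

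Select one word uniformly and independently from each nonempty fiber. Given $\Phi$, two words $\alpha,\beta$ are both selected with probability at least
\[
\frac1{d(\alpha)d(\beta)}-\mathbf 1\{\Phi(\alpha)=\Phi(\beta)\}.
\]
The function $1/(xy)$ is convex for $x,y>0$. By Jensen's inequality, some outcome therefore has at least
\begin{equation}\label{eq:pairs}
\Delta^{-2}(\lambda p(p-1))^n-N\Delta
\end{equation}
close pairs of selected words. Fix this outcome. Order the leaves by the lexicographic order of their selected words, and place all leaves outside the image of $\Phi$ at the end.

\emph{The close pairs realized by any $g\in W_n$ form an increasing subsequence.} Let $(\alpha,\beta)$ and $(\alpha',\beta')$ be distinct close pairs of selected words, with $g\Phi(\alpha)=\Phi(\beta)$ and $g\Phi(\alpha')=\Phi(\beta')$. Let $t$ be the first position where $(\alpha_t,\beta_t)\ne(\alpha'_t,\beta'_t)$. At this position, both pairs use the same values of $\zeta$ and the same shift $\xi$ in \eqref{eq:W}. Hence
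\[
\beta_t-\alpha_t\equiv\beta'_t-\alpha'_t\pmod p .
\]
Both sides lie in $(-p/2,p/2)$, so they are equal. Thus $\alpha'_t-\alpha_t=\beta'_t-\beta_t\ne0$, and $\alpha$ precedes $\alpha'$ exactly when $\beta$ precedes $\beta'$.

By transitivity, a uniform $g$ realizes each pair with probability $1/N$. Now \eqref{eq:pairs} gives
\[
M(p,n)\ge\Delta^{-2}(\lambda(p-1))^n-\Delta .
\]
Since $\lambda(p-1)>1$ and $\Delta$ is linear in $n$, taking $n$th roots completes the proof.
\end{proof}

\begin{remark}
Theorems~\ref{thm:block} and~\ref{thm:main} show that $\Lambda_p>\Lambda_p^{\bl}$ for all large $p$. For $B_n^{(p)}$ itself there is an explicit range. For odd $p$, the upper bound in \cite[\S3.2.3]{PZ} has
\[
p^{\beta_p}=\frac{p+1}2+\frac1{2p}\sum_{j=1}^{p-1}\sqrt{p+(p-2j)^2}\le\frac{3p^2+1}{4p}+\frac12+\frac{\log p}4,
\]
where we used $\sqrt{p+d^2}\le|d|+p/(2|d|)$. This is less than $0.8026(p-1)$ once $p\ge47$. For these primes, some Sylow subgroup exceeds $B_n^{(p)}$ in expected LIS by a power of $N$ as $n\to\infty$.
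\end{remark}

\subsection{The digit-reversed conjugate}\label{sec:rev}

We finish with a Sylow subgroup whose LIS agrees with that of a uniform permutation to first order.

\begin{theorem}\label{thm:rev}
Fix a prime $p$ and $\varepsilon>0$. For all large $n$, every balanced $\tau$, and $g\sim\Unif(\widetilde B_n^{(p)})$,
\[
\P\big(|L(g\tau)-2\sqrt N|>\varepsilon\sqrt N\big)\le\exp(-N^{1/200}).
\]
In particular, $\E L(g)=(2+o(1))\sqrt N$.
\end{theorem}

\begin{proof}
Let $\sigma=g\tau$. On an interval $[kp^t,(k+1)p^t)$, the values of $\tau$ lie below distinct vertices of depth $t$. So \eqref{eq:W} gives the following property.
\begin{itemize}
\item[$(*)$] Given the action of $g$ modulo $p^t$, the values $\lfloor\sigma(x)/p^t\rfloor$ on such an interval are independent and uniform.
\end{itemize}
Choose powers $Q$ and $K$ of $p$ within a factor $p$ of $N^{0.51}$ and $N^{0.1}$, respectively, and let $\nu=Q^2/N$. Divide the diagram of $\sigma$ into $Q\times Q$ boxes, and each box into $K^2$ equal cells.

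Fix a box, with horizontal side $I$. By $(*)$, its points are obtained, up to translation, by keeping each point of
\[
\mathcal S=\{(x\bmod Q,\ \sigma(x)\bmod Q):x\in I\}
\]
independently with probability $Q/N$. By $(*)$ at scale $Q/K$, the number of points of $\mathcal S$ in a cell is binomial with parameters $Q/K$ and $1/K$. Chernoff's bound shows that all these numbers are within a factor $1\pm N^{-0.1}$ of $Q/K^2$, except with probability $\exp(-N^{0.1})$. Condition on such an $\mathcal S$.

The cell counts after thinning can be coupled with those of a homogeneous Poisson process with $\nu$ points on average. The coupling fails with probability at most $\nu N^{-0.1}+Q(Q/N)^2=o(1)$. Two Poisson points share a row or column of cells with probability $O(\nu^2/K)=o(1)$. Otherwise, the cells determine the relative order of all points.

It follows that in any rectangle made of cells, with sides $x$ and $y$, the longest chain has conditional median $2\sqrt{xy/N}+o(\sqrt\nu)$, uniformly in the rectangle. Fix $\delta>0$. By Talagrand's inequality, its length is within $\delta\sqrt\nu$ of $2\sqrt{xy/N}$, except with probability $4\exp(-c_\delta\sqrt\nu)$. As $\sqrt\nu$ has order $N^{0.01}$, this holds for all boxes and rectangles at once, except with probability $\exp(-N^{1/200})$.

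On this event, the $N/Q$ diagonal boxes give $L(\sigma)\ge(2-\delta)\sqrt N$. Conversely, an increasing subsequence meets at most $2N/Q$ boxes. Let its bounding rectangles in these boxes have sides $x_i,y_i$, so that $\sum x_i\le N$ and $\sum y_i\le N$. Enlarge each to a union of cells, which adds at most $2Q/K$ to each side. Since $2\sqrt{xy}\le x+y$,
\[
L(\sigma)\le\sum_i\Big(\frac{x_i+y_i+4Q/K}{\sqrt N}+\delta\sqrt\nu\Big)\le\Big(2+\frac8K+2\delta\Big)\sqrt N .
\]
Take $\delta=\varepsilon/3$. The statement about the mean follows from $L\le N$.
\end{proof}

The LIS is invariant under inversion. Using Proposition~\ref{prop:diag} and conditioning on $\tau$, we obtain the following.

\begin{corollary}\label{cor:diag}
Let $B$ be a simple or nonsimple diagonal butterfly matrix of order $N=2^n$ with independent uniform angles. Then $L(\sigma(B))/\sqrt N\to2$ in probability and in mean.
\end{corollary}

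\begin{corollary}\label{cor:range}
Fix a prime $p$ and $\chi\in[\frac12,\log_p\Lambda_p]$. There are $p$-Sylow subgroups of $S_{p^n}$ with expected LIS $N^{\chi+o(1)}$ as $n\to\infty$.
\end{corollary}

\begin{proof}
The right endpoint is attained by definition. For the other values, write $n=n_1+n_2$ with $n_2/n\to t\in(0,1]$. Use the product order from Proposition~\ref{prop:limit}, with an extremal order on the first $n_1$ digits and the digit-reversed order on the last $n_2$. By Theorem~\ref{thm:rev}, all $p^{n_1}$ lower permutations have LIS between $p^{n_2/2}$ and $3p^{n_2/2}$, except with probability $o(1/N)$. The expected LIS therefore has order $M(p,n_1)p^{n_2/2}$, and its exponent is $(1-t)\log_p\Lambda_p+t/2$.
\end{proof}

\begin{remark}
We do not know whether any Sylow subgroups have exponent below $\frac12$. The exact value of $\Lambda_p$ for fixed $p$ also remains open.
\end{remark}

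\begin{thebibliography}{99}

\bibitem{BDJ} J.~Baik, P.~Deift, and K.~Johansson. On the distribution of the length of the longest increasing subsequence of random permutations. \emph{J. Amer. Math. Soc.}, 12:1119--1178, 1999.

\bibitem{Bec} W.~Beckner. Inequalities in Fourier analysis. \emph{Ann. of Math.}, 102:159--182, 1975.

\bibitem{BDG} J.~Borga, W.~Da~Silva, and E.~Gwynne. Power-law bounds for increasing subsequences in Brownian separable permutons and homogeneous sets in Brownian cographons. \emph{Adv. Math.}, 439:109480, 2024.

\bibitem{Bor} A.~Borodin. Longest increasing subsequences of random colored permutations. \emph{Electron. J. Combin.}, 6:R13, 1999.

\bibitem{BL} H.~J. Brascamp and E.~H. Lieb. Best constants in Young's inequality, its converse, and its generalization to more than three functions. \emph{Adv. Math.}, 20:151--173, 1976.

\bibitem{CC} E.~A. Carlen and D.~Cordero-Erausquin. Subadditivity of the entropy and its relation to Brascamp--Lieb type inequalities. \emph{Geom. Funct. Anal.}, 19:373--405, 2009.

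\bibitem{CD} S.~Chatterjee and P.~Diaconis. A Vershik--Kerov theorem for wreath products. arXiv:2408.04364, 2024.

\bibitem{CT} T.~M. Cover and J.~A. Thomas. \emph{Elements of Information Theory}. Wiley, second edition, 2006.

\bibitem{DZ} J.-D. Deuschel and O.~Zeitouni. Limiting curves for i.i.d. records. \emph{Ann. Probab.}, 23:852--878, 1995.

\bibitem{For} G.~D. Forney, Jr. Trellis shaping. \emph{IEEE Trans. Inform. Theory}, 38:281--300, 1992.

\bibitem{GK} C.~Greene and D.~J. Kleitman. The structure of Sperner $k$-families. \emph{J. Combin. Theory Ser. A}, 20:41--68, 1976.

\bibitem{GPZ} K.~Gunawan, J.~Peca-Medlin, and C.~Zhong. Random permutations using GEPP. arXiv:2610.10481, 2026.

\bibitem{Kal} L.~Kaloujnine. La structure des $p$-groupes de Sylow des groupes sym\'etriques finis. \emph{Ann. Sci. \'Ecole Norm. Sup.}, 65:239--276, 1948.

\bibitem{LS} B.~F. Logan and L.~A. Shepp. A variational problem for random Young tableaux. \emph{Adv. Math.}, 26:206--222, 1977.

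\bibitem{PZ} J.~Peca-Medlin and C.~Zhong. On the longest increasing subsequence and number of cycles of butterfly permutations. arXiv:2410.20952, 2024.

\bibitem{Tal} M.~Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. \emph{Publ. Math. IH\'ES}, 81:73--205, 1995.

\bibitem{VK} A.~M. Vershik and S.~V. Kerov. Asymptotics of the Plancherel measure of the symmetric group and the limiting form of Young tableaux. \emph{Dokl. Akad. Nauk SSSR}, 233:1024--1027, 1977.

\bibitem{vBE} B.~von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Ann. Math. Statist.}, 36:299--303, 1965.

\end{thebibliography}

\end{document}
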